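\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ep}{\varepsilon}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Full Cooperation on a Given Event Is Undecidable in the Repeated Prisoner's Dilemma with Private Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maor and Solan characterized the events on which grim trigger strategies support full cooperation in the repeated Prisoner's Dilemma when discount factors are private information. In a finite belief space their conditions can be checked in polynomial time. Can the characterization be extended to all strategies? We show that no extension can be checked by an algorithm. For their payoff matrix, played without public randomization, it is undecidable whether some Bayesian equilibrium yields full cooperation throughout a given event. This holds with a common prior, a bounded number of states of the world and three fixed discount factors, and it holds for perfect Bayesian equilibria as well. We also construct a finite belief space with rational data, and an event on which full cooperation is possible, but only in equilibria whose strategies are not computable.
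\end{abstract}

\section{Introduction}

Two players who meet repeatedly can cooperate if both care enough about the future. When patience is private information, each must also be confident enough that the other will go along. Maor and Solan (2015) made this precise for the repeated version of the game in Figure 1.

\[
\begin{array}{c|c|c|}
 & D & C\\ \hline
D & 1,1 & 4,0\\ \hline
C & 0,4 & 3,3\\ \hline
\end{array}
\]
\centerline{Figure 1: The stage game.}
\medskip

They ask which beliefs allow \emph{full cooperation}, that is, the play $(C,C)$ at every stage. Their answer covers equilibria in which every type either follows the grim trigger strategy or always defects. Start with the types whose discount factor $\lambda$ is at least $\frac13$. Repeatedly delete every type who assigns probability less than $f(\lambda)=\frac{1-\lambda}{2\lambda}$ to the remaining types of the other player. The types that survive form the largest event on which such equilibria yield full cooperation.

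Maor and Solan note that the restriction to grim trigger loses something: in one of their examples a stage of signalling leads to cooperation from the second stage on. One might hope that a richer belief operator would cover all strategies, at least for full cooperation. The stage game is fixed, and the desired play is as simple as a play can be.

We show that this hope fails. Call an event \emph{sustainable} if some Bayesian equilibrium yields full cooperation at all of its states. Our main result is that \emph{no algorithm decides whether an event in a finite belief space is sustainable}. The problem is exactly as hard as deciding whether a Turing machine runs forever. The stage game is always that of Figure 1, and, as in Maor and Solan, there is no public randomization. The players have a common prior, the number of states of the world is bounded by an absolute constant, and every discount factor is one of
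\[
0.1,\qquad 0.99^{54}\approx0.581,\qquad 0.99^{53}\approx0.587.
\]
The machine and its input are encoded in the prior alone.

Two examples accompany this result. In the first, the prior moves along a line segment, and the event is sustainable exactly on a Cantor subset of the segment. In the second, the event is sustainable, but every equilibrium that sustains it produces a non-computable sequence of actions at some other state. Hence even the class of all computable strategies does not capture the sustainable events.

The difficulty comes from what happens when only one player cooperates at the first stage. The defector may compensate the cooperator later. The prospect of compensation helps a doubtful type to cooperate, but the prospect of being forgiven tempts other types to defect. Requiring full cooperation on an event therefore bounds the value of these continuation plays from both sides. We choose beliefs that make the bounds meet, which forces the continuation plays to be deterministic sequences that satisfy prescribed linear equations. Types with different discount factors read such a sequence as a number in different bases, and equations in two bases can simulate a computation.

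Other work on privately known discount factors, such as Harrington and Zhao (2012) and Parilina and Tampieri (2018), analyzes particular information structures. Chassang and Takahashi (2011) show, in a model with payoff perturbations, that asymmetric punishments can support cooperation more robustly than grim trigger. We know of no earlier hardness result for the model of Maor and Solan.

The closest results on computability are those of Knoblauch (1994) and Nachbar and Zame (1996); see also Dargaj and Simonsen (2020). They construct computable strategies in the repeated Prisoner's Dilemma that have no computable best reply. There the computation is written into a chosen strategy, whereas here no strategy is given, and the computation is forced on every equilibrium that sustains the event. Grim (1997) proves undecidability for imitation dynamics on an infinite grid of players. Ummels and Wojtczak (2011) prove it for equilibria with payoff constraints in multiplayer limit-average games, where the machine is built into the game graph. For discounted games on graphs, Brice (2026) shows that such problems are co-recursively enumerable, and our upper bound is of the same kind.

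Several of our tools are borrowed. Efficient plays in which one player always cooperates and the other occasionally defects were studied by Mailath, Obara and Sekiguchi (2002). Strategies that make the opponent indifferent among all his replies appear in Boerlijst, Nowak and Sigmund (1997), Piccione (2002), and Ely and V\"alim\"aki (2002). That shifts together with a dilation of the integers lead to undecidability is a classical idea (see Elgot and Rabin, 1966), and Je\.z and Okhotin (2014) encode computations by equations over sets of integers. Our contribution is to enforce such equations through beliefs about patience in one fixed $2\times2$ game.

Section \ref{sec model} describes the model. Section \ref{sec main} states the main theorem and the representation theorem on which it rests, and Section \ref{sec systems} derives the former from the latter. The two examples are in Section \ref{sec examples}. Section \ref{sec more} treats perfect and approximate equilibria. The representation theorem is proved in the Appendix.

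\section{The Model}
\label{sec model}

We use the model of Maor and Solan (2015), restricted to finitely many states and a common prior. A \emph{belief space} consists of finite sets of types $T_1$ and $T_2$, a discount factor in $(0,1)$ for each type, and a nonnegative \emph{weight} for each pair in $T_1\times T_2$. The set $\Omega$ of \emph{states of the world} consists of the pairs with positive weight, and every type appears in some state. A state is drawn with probability proportional to its weight, and each player learns his own type.

The players then play the game of Figure 1 infinitely often and observe each other's actions. They may randomize privately, but have no public randomization device and no other means of communication. We subtract $1$ from all payoffs, which does not affect incentives. The stage payoff of player $i$ becomes
\[
u_i=3c_{3-i}-c_i,
\]
where $c_i=1$ if player $i$ plays $C$ and $c_i=0$ otherwise. Thus playing $C$ costs $1$ and gives the opponent $3$, and a player who plays $D$ receives at least $0$.

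A strategy assigns a mixed action to each type and each finite history. A pair of strategies is a \emph{Bayesian equilibrium} if every type maximizes his conditional expected sum of payoffs, discounted by his own discount factor.

We call the first stage the \emph{opening}, and the later stages \emph{rounds} $t=0,1,2,\dots$. Pairs of actions list player 1 first. The \emph{$\lambda$-value} of a continuation is its expected payoff, discounted by $\lambda$ to the round at which it begins. The payoff of a type with discount factor $\lambda$ is therefore his opening payoff plus $\lambda$ times his $\lambda$-value at round $0$. Full cooperation is worth $S_\lambda:=\frac{2}{1-\lambda}$.

\begin{definition}
A pair of strategies \emph{sustains} the event $K\subseteq\Omega$ if, at every state in $K$, the players play $(C,C)$ at all stages with probability 1. The event is \emph{sustainable} if some Bayesian equilibrium sustains it.
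\end{definition}

Throughout the paper $\N=\{1,2,\dots\}$, $\mu:=0.99^{53}$ and $\nu:=0.99^{54}$.

\section{Undecidability of the Sustainable Events}
\label{sec main}

We first recall the benchmark. Given sets of types $K_i\subseteq T_i$, the \emph{conditional grim trigger profile} has the types in $K_i$ play grim trigger and all other types always defect.

\begin{theorem}[Maor and Solan, 2015]
\label{thm MS}
The conditional grim trigger profile is a Bayesian equilibrium if and only if the following holds for $i=1,2$ and every type of player $i$, with discount factor $\lambda$. If the type is in $K_i$, he assigns probability at least $\frac{1-\lambda}{2\lambda}$ to $K_{3-i}$. Otherwise he assigns to it probability at most $\frac{1-\lambda}{2\lambda}$.
\end{theorem}

They also show that the deletion procedure of the introduction finds the largest such pair $(K_1,K_2)$. For unrestricted strategies we have the following result.

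\begin{theorem}
\label{thm main}
There is a constant $N$ for which the following problem is undecidable: given a belief space with at most $N$ states, rational weights and discount factors in $\{\frac1{10},\nu,\mu\}$, and given an event $K$, determine whether $K$ is sustainable. More precisely, the problem is $\Pi^0_1$-complete.
\end{theorem}

Here $\Pi^0_1$-complete means that the problem and the complement of the halting problem are many-one reducible to each other. The theorem rules out every necessary and sufficient condition that an algorithm can evaluate on finite belief spaces. This includes all conditions built from $f$-belief and common $f$-belief operators whose thresholds $f$ are rational functions of the discount factor with rational coefficients.

The proof represents systems of inequalities by belief spaces. For $X\subseteq\N$ and $\lambda\in\{\nu,\mu\}$ set
\[
[X]_\lambda:=\sum_{s\in X}\lambda^{100s}.
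\]

\begin{definition}
A \emph{linear system} in the unknown sets $X_1,\dots,X_k\subseteq\N$ is a finite list of inequalities
\[
\sum_{j=1}^k\bigl(\alpha_j[X_j]_\mu+\beta_j[X_j]_\nu\bigr)\ge c
\]
with real coefficients $\alpha_j,\beta_j,c$. It is \emph{rational} if all coefficients are rational.
\end{definition}

\begin{theorem}
\label{thm rep}
For every linear system in $k$ unknowns there are a belief space with discount factors in $\{\frac1{10},\nu,\mu\}$, an event $K$, and states $\omega_1,\dots,\omega_k$, with the following properties.
\begin{enumerate}
\item[(a)] In every Bayesian equilibrium that sustains $K$, the play at each $\omega_j$ is deterministic, and the sets
\[
X_j:=\{s\in\N:\text{ at $\omega_j$ player 1 plays $D$ in round }100s\}
\]
solve the system.
\item[(b)] If the system has a solution, then $K$ is sustainable.
\item[(c)] The number of states is bounded by a function of the numbers of unknowns and inequalities. If the system is rational, then the weights are rational and the construction is computable.
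\end{enumerate}
\end{theorem}

The proof is in the Appendix, and its idea is as follows. At $\omega_j$ a type of player 1, the \emph{giver}, opens with $C$, and a type of player 2, the \emph{receiver}, opens with $D$. Two types who must cooperate on $K$ are willing to do so only if the givers' total payoff and the receivers' total payoff are both high. The two demands can be met together only if every receiver plays $C$ in every round. The receiver tolerates very few defections, and this leaves the giver no room to randomize. Finally, for each inequality there is a type who must cooperate on $K$, and who prefers to imitate the receivers whenever the inequality fails.

\section{Linear Systems and Computation}
\label{sec systems}

Call a condition on subsets of $\N$ \emph{expressible} if there is a rational linear system, possibly with auxiliary unknowns, that can be satisfied exactly when the condition holds. An equation counts as two inequalities. We write $X+p=\{s+p:s\in X\}$ and $pX=\{ps:s\in X\}$, and $X\sqcup Y=Z$ means that $X$ and $Y$ are disjoint with union $Z$.

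\begin{lemma}
\label{lem sets}
The following conditions are expressible, with a number of unknowns and inequalities that does not depend on $P$ or $p$:
\begin{enumerate}
\item $X=P$, for a given eventually periodic set $P$;
\item $Y=X+p$, for a given integer $p\ge0$;
\item $X\sqcup Y=Z$;
\item $Z=X\cap Y$;
\item $Y=\{54s: 53s\in X\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $0<r<\frac12$, then distinct sets $X$ have distinct sums $\sum_{s\in X}r^s$. If $0<r<\frac13$, then a series $\sum_s\delta_sr^s$ with $\delta_s\in\{-1,0,1,2\}$ vanishes only if all $\delta_s$ vanish. In both cases the first nonzero term outweighs the rest.

Since $\mu^{100}<\frac13$, conditions 1--3 are equivalent to $[X]_\mu=[P]_\mu$, to $[Y]_\mu=\mu^{100p}[X]_\mu$, and to $[X]_\mu+[Y]_\mu=[Z]_\mu$, respectively. The number $[P]_\mu$ is rational. Condition 4 holds if and only if there are $X',Y',U$ with $Z\sqcup X'=X$, $Z\sqcup Y'=Y$ and $X'\sqcup Y'=U$.

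For condition 5 put $X'=X\cap53\N$ and $r=0.99^{100}<\frac12$. Then $[X']_\nu=\sum_{s\in54X'}r^s$ and $[Y]_\mu=\sum_{s\in53Y}r^s$. Hence $[X']_\nu=[Y]_\mu$ if and only if $54X'=53Y$, which is condition 5.
\end{proof}

We identify an infinite word $y=y_1y_2\cdots$ over a finite alphabet $\Delta$ with the partition of $\N$ into the sets $X_a=\{i:y_i=a\}$, $a\in\Delta$. Fix $p\in\N$. For $s\in\N$, the $s$-th \emph{input block} of $y$ is its subword of length 53 that ends at position $53s$. The $s$-th \emph{output block} is its subword of length 54 that ends at position $p+54s$.

\begin{lemma}
\label{lem words}
The following conditions on $y$ are expressible, with a number of unknowns and inequalities bounded in terms of $|\Delta|$ alone:
\begin{enumerate}
\item $y$ begins with a given word of length $p$;
\item every two consecutive letters satisfy a given relation;
\item for every $s$, the $s$-th input block and the $s$-th output block satisfy a given relation.
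\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem sets} we can require that the sets $X_a$ partition $\N$, and we can prescribe each set $X_a\cap\{1,\dots,p\}$. This gives condition 1. For a word $v=v_1\cdots v_l$, the set of positions at which an occurrence of $v$ ends is $F_v=\bigcap_{i=1}^l(X_{v_i}+(l-i))$. Condition 2 says that $F_v=\emptyset$ for each forbidden word $v$ of length 2. Condition 3 says that
\[
\bigl(\{54s:53s\in F_v\}+p\bigr)\cap F_{v'}=\emptyset
\]
for each forbidden pair of blocks $(v,v')$.
\end{proof}

\subsection{Turing Machines and Sustainable Events}

We consider Turing machines with one two-way infinite tape. We allow nondeterministic steps, provided the head does not move in them.

\begin{proposition}
\label{prop TM}
Given a machine and an input, one can compute a rational linear system that has a solution if and only if the machine has an infinite computation on that input. From any solution one can compute such a computation. The numbers of unknowns and inequalities are bounded in terms of the machine alone.
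\end{proposition}

\begin{proof}
We first put the computation in a standard local form. Let $\Gamma$ be a finite alphabet that contains a separator $\#$, and let $\Phi(a,b)\subseteq\Gamma\setminus\{\#\}$ for $a,b\in\Gamma$. A \emph{successor} of a word $u_1\cdots u_l$ over $\Gamma\setminus\{\#\}$ is a word $v_1\cdots v_{l+1}$ with $v_i\in\Phi(u_{i-1},u_i)$, where $u_0=u_{l+1}=\#$. A \emph{run} from $u^0$ is an infinite sequence $u^0,u^1,\dots$ in which each word is a successor of the previous one.

Write a configuration of the machine as a word of cell contents, where the scanned cell also holds the state of the machine. Let $\Gamma$ consist of $\#$, the cell contents, and the pairs of cell contents. For cell contents $a,b$, let $\Phi(a,b)=\{\langle a,b\rangle\}$, reading $\#$ as a blank cell. Let $\Phi(\langle a,b\rangle,\langle b,c\rangle)$ be the set of possible next contents of a cell that holds $b$ and lies between $a$ and $c$, reading $\#$ as a pair of blank cells. This set is empty if $b$ holds a halting state. All remaining values of $\Phi$ are empty. Two successor steps then perform one step of the machine and add one cell at each end. Let $u^0$ be the initial configuration, padded with blank cells to length at least 53. The runs from $u^0$ correspond to the infinite computations.

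We now store a run in a single word $y$, using an extra filler symbol $*$. The letters are pairs $y_i=(w_i,\ell_i)\in(\Gamma\cup\{*\})\times\Gamma$. Let $p=|u^0|+1$, and impose three conditions.
\begin{itemize}
\item $w_1\cdots w_p=u^0\#$ and $\ell_1\cdots\ell_p=\#u^0$.
\item $\ell_{i+1}=w_i$ if $w_i\ne*$, and $\ell_{i+1}=\ell_i$ otherwise. Thus $\ell_i$ is the last non-filler before position $i$.
\item The $w$-part of each output block arises from the corresponding input block as follows. Delete the letters with $w_i=*$. Replace each remaining letter by an element of $\Phi(\ell_i,w_i)$, followed by $\#$ if $w_i=\#$. Pad the result with fillers to length 54.
\end{itemize}
These conditions are expressible by Lemma \ref{lem words}.

Suppose that $y$ satisfies them, and let $\bar w$ be $w$ with the fillers deleted. The input blocks partition $\N$, and the output blocks partition $\{p+1,p+2,\dots\}$. So $\bar w$ consists of $u^0\#$ followed by a letter-by-letter rewriting of $\bar w$ itself. The rewriting turns each segment $u\#$ into $v\#$, where $v$ is a successor of $u$. By induction $\bar w=u^0\#u^1\#u^2\#\cdots$ for a run $u^0,u^1,\dots$.

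Conversely, given a run, write the output blocks one after the other, making the choices that the run dictates. The $s$-th input block is available when it is needed, because $53s\le p+54(s-1)$. It contains at most one $\#$, because all words of the run have length at least 53. Its rewriting therefore fits into 54 positions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Fix a deterministic universal machine. Proposition \ref{prop TM} and Theorem \ref{thm rep} computably turn each input into a belief space with a bounded number of states, and an event that is sustainable if and only if the machine does not halt. This proves $\Pi^0_1$-hardness.

For the upper bound, let $\Psi_T$ be the following statement. There are strategies for the first $T$ stages that yield $(C,C)$ on $K$ in these stages, such that no type gains more than $4\lambda^T/(1-\lambda)$ by deviating in the $T$-stage game, where $\lambda$ is his discount factor. This is a finite system of polynomial inequalities with rational coefficients, so its solvability is decidable (Tarski, 1951).

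Stage payoffs lie in an interval of length 4, so if $K$ is sustainable then every $\Psi_T$ holds. Conversely, extend a witness for $\Psi_T$ arbitrarily to the infinite game. No type then gains more than $8\lambda^T/(1-\lambda)$ by deviating. Strategies form a compact set in the product topology, and payoffs are continuous. So if all $\Psi_T$ hold, a limit point of the witnesses is a Bayesian equilibrium that sustains $K$. Thus $K$ is sustainable if and only if the search for a false $\Psi_T$ never ends.
\end{proof}

\section{Examples}
\label{sec examples}

The conditions of Theorem \ref{thm MS} are linear in the weights. So along a segment of priors, conditional grim trigger equilibria sustain a given event on a finite union of intervals. The first example shows that general equilibria behave differently, already in a small belief space.

\begin{example}
For $c\in[0,[\N]_\mu]$, apply Theorem \ref{thm rep} to the two inequalities $[X]_\mu\ge c$ and $-[X]_\mu\ge-c$. The construction of Appendix \ref{app space}, with $M=1$, has six types of player 1 and ten types of player 2. The parameter $c$ enters only two weights, and it enters them affinely with opposite slopes. Changing $c$ thus moves prior probability between two states, in both of which player 1 has discount factor $\frac1{10}$. The event $K$ is sustainable if and only if $c$ belongs to the Cantor set $\{[X]_\mu:X\subseteq\N\}$.
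\end{example}

The second example shows that an event may be sustainable only by non-computable strategies. The passage from inseparable sets to non-computable solutions is familiar from the theory of tilings (Hanf, 1974).

\begin{example}
There are disjoint recursively enumerable sets $A,B\subseteq\N$ such that no computable set contains $A$ and is disjoint from $B$ (see Rogers, 1967). Consider a machine that guesses bits $s_1,s_2,\dots$. After guessing $s_i$ it enumerates $A$ and $B$ for $i$ steps. It halts if it finds $j\le i$ with $j\in A$ and $s_j=0$, or with $j\in B$ and $s_j=1$. This machine has infinite computations, and none of them is computable.

Proposition \ref{prop TM} and Theorem \ref{thm rep} give a finite belief space with rational data and a sustainable event $K$. By Theorem \ref{thm rep}(a), in every Bayesian equilibrium that sustains $K$, the play at one of the states $\omega_j$ is deterministic and not computable. An algorithm that approximated the players' mixed actions to within $\frac13$ at every history would compute this play. Hence no such algorithm exists.
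\end{example}

\section{Generalizations and Additional Results}
\label{sec more}

\subsection{Perfect Bayesian Equilibria}

The construction does not depend on threats or promises that are not credible. By a \emph{perfect Bayesian equilibrium} we mean strategies and beliefs such that every type acts optimally after every history, and beliefs follow Bayes' rule whenever it applies.

\begin{proposition}
In Theorem \ref{thm rep}(b), the event $K$ is sustained by a perfect Bayesian equilibrium. Consequently, the undecidability in Theorem \ref{thm main} and both examples hold for this solution concept as well.
\end{proposition}

\begin{proof}
Start with the equilibrium of Appendix \ref{app suff}. Say that a type \emph{expects} a history if it has positive probability at some state in which he appears. Let each type play $D$ at all histories that he does not expect. This does not change the play. Nor does it raise the value of a best reply to any single type, since a deviator could always have switched to permanent defection at those histories. Appendix \ref{app suff} bounds deviations separately against each type of the opponent, given the deviator's opening and, for a carrier, his action in round 0. So the profile is still a Bayesian equilibrium.

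At each history, let a type weight every type of the opponent by the prior weight times the probability of the opponent's past actions. If all these products vanish, let him believe that the opponent has discount factor $\frac1{10}$ and always defects. Every type with discount factor $\nu$ or $\mu$ assigns positive prior probability to that opponent. For types with discount factor $\frac1{10}$, permanent defection is optimal under any belief.

A type acts optimally at the histories that he expects. At an unexpected history along which he has not deviated, all the products vanish, so permanent defection is optimal. After a deviation of his own, let him follow an optimal policy in the discounted decision problem that his beliefs define. This last change affects nobody else's incentives, because a type with discount factor $\nu$ or $\mu$ only ever believes in opponents who have not deviated or who always defect.
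\end{proof}

\subsection{Approximate Equilibria}

In a \emph{$\delta$-equilibrium} no type gains more than $\delta$ by deviating. By compactness, if $K$ is not sustainable, then for some $\delta>0$ no $\delta$-equilibrium sustains it. There is no effective bound on this $\delta$.

\begin{proposition}
No algorithm assigns to each instance of Theorem \ref{thm main} a rational $\delta>0$ such that $K$ is sustainable whenever a $\delta$-equilibrium sustains it.
\end{proposition}

\begin{proof}
Given such a $\delta$, choose $T$ with $8\mu^T/(1-\mu)\le\delta$. A witness for $\Psi_T$, extended by playing $C$ after stage $T$, is a $\delta$-equilibrium that sustains $K$. So $K$ would be sustainable if and only if $\Psi_T$ holds, which is decidable.
\end{proof}

\subsection{Further Questions}

Our proof leaves three questions open. First, the event $K$ contains many states, and we do not know whether sustainability of a single state is decidable. Second, a public randomization device would destroy the argument that the givers' plays are deterministic, and we make no claim about that model. Third, we use three discount factors, and we do not know whether two suffice.

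\appendix

\section{Appendix: Proof of Theorem \ref{thm rep}}

Put $\ep:=10^{-3}$ and $S:=S_\mu$. A \emph{value} is a $\mu$-value unless stated otherwise. The numerical inequalities below follow from
\[
\mu\approx0.58704,\quad \nu\approx0.58117,\quad S\approx4.8430,\quad S_\nu\approx4.7752,\quad [\N]_\mu<10^{-20}.
\]
Since $3u_1+u_2=8c_2$, the two players' values $V_1,V_2$ in any continuation satisfy
\begin{equation}
\label{feas}
3V_1+V_2\le4S,
\end{equation}
with equality if and only if player 2 plays $C$ in every round almost surely. Similarly, $V_1+V_2\le2S$.

We will also use the following \emph{stopping argument}. Given a continuation strategy, modify it by switching to permanent defection with probability $1-\nu/\mu$ after each round. The original strategy is still in force in round $t$ with probability $(\nu/\mu)^t$, and payoffs after the switch are nonnegative. So against any opponent, the $\mu$-value of the modified strategy is at least the $\nu$-value of the original one.

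\subsection{The Belief Space}
\label{app space}

Let $n:=2k$ and $\sigma:=k[\N]_\mu$. We add unknowns $X_{k+1},\dots,X_n$, where $X_{k+j}$ is meant to be the complement of $X_j$. A \emph{test} is an inequality
\begin{equation}
\label{test}
\sum_{j=1}^n\pi_j\,x_j(\lambda)-\sum_{j=1}^n\rho_j\,x_j(\mu)\ge c,
\end{equation}
where $\lambda\in\{\nu,\mu\}$, $\pi_j,\rho_j\ge0$, $\sum_j\pi_j=1$, $\sum_j\rho_j\le1$ and $|c|\le\frac14$. The intended meaning of $x_j(\lambda)$ is $[X_j]_\lambda$. We use three families of tests.
\begin{enumerate}
\item[(T1)] For each $j\le n$, the test $x_j(\mu)\ge0$, with $\lambda=\mu$ and $\rho=0$.
\item[(T2)] For each $j\le k$, the test $\frac12x_j(\mu)+\frac12x_{k+j}(\mu)\ge\frac12[\N]_\mu$, with $\lambda=\mu$ and $\rho=0$.
\item[(T3)] For each inequality of the system, a test with $\lambda=\nu$ that is equivalent to it when every $X_{k+j}$ is the complement of $X_j$.
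\end{enumerate}
To obtain (T3), substitute $[\N]_\lambda-[X_{k+j}]_\lambda$ for $[X_j]_\lambda$ where needed, so that the $\nu$-terms have nonnegative coefficients and the $\mu$-terms have nonpositive ones. Add $M([X_1]_\nu+[X_{k+1}]_\nu)$ to the left side and $M[\N]_\nu$ to the right side, and divide by the sum of the coefficients of the $\nu$-terms on the left. For a large integer $M$ the result is a test.

The types of player 1 are the \emph{givers} $a_1,\dots,a_n$, the \emph{carriers} $g_1,\dots,g_n$, the \emph{collector} $z$, and an \emph{impatient} type $o_1$. The types of player 2 are the \emph{receivers} $b_1,\dots,b_n$, the \emph{master} $m$, the \emph{helper} $h$, an impatient type $o_2$, and one \emph{auditor} $e$ for each test $(\lambda^e,\pi^e,\rho^e,c^e)$. The impatient types have discount factor $\frac1{10}$, auditor $e$ has discount factor $\lambda^e$, and all other types have discount factor $\mu$. The weights are given in Figure 2. The pairs $(a_j,b_l)$ and $(g_j,b_l)$ with $l\ne j$ have weight 0.

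\[
\begin{array}{c||c|c|c|c|c|}
 & b_j & m & e & h & o_2\\ \hline\hline
a_j & 1 & 0 & \pi^e_j & 0 & \ep\\ \hline
z & \ep & n & 0 & 0 & \kappa_z\\ \hline
g_j & \ep & \ep & \ep\rho^e_j & \eta_j & \kappa_j\\ \hline
o_1 & \kappa_b & \kappa_m & \kappa_e & \frac1{10}\sum_l\eta_l & 0\\ \hline
\end{array}
\]
\centerline{Figure 2: The weights.}
\medskip

Here $\eta_j:=\ep(1+\sum_e\rho^e_j)/(3\mu-1)$, and $\kappa_j$ is four times the total weight of the other states in which $g_j$ appears. With $\psi_\lambda:=\ep(\frac52\lambda-1)$, the remaining weights are
\begin{align*}
\kappa_b&:=(1+\ep-\mu)(S-3)+\psi_\mu,\\
\kappa_m&:=n(S-3+\psi_\mu)-3\mu\sigma,\\
\kappa_z&:=n(S-3)+n\ep\bigl(\mu(S+1)-1\bigr)+\ep\mu\sigma,\\
\kappa_e&:=3\lambda^e-1+\psi_{\lambda^e}\textstyle\sum_j\rho_j^e+3\lambda^ec^e.
\end{align*}
Note that $\kappa_b,\kappa_e>0.3$ and $\kappa_m,\kappa_z>n$.

Let $\omega_j:=(a_j,b_j)$. Let $K$ consist of $(z,m)$ and all states of the form $(a_j,e)$. Every auditor appears in $K$, and by (T1) so does every giver. Part (c) of the theorem is clear from the construction.

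The weights were chosen to give four identities. Let $B,R,W_j,Y_j,x_j$ be arbitrary numbers, and put
\begin{equation}
\label{xi}
\xi_j:=\tfrac{\ep}{3}\bigl(\tfrac52-W_j\bigr),\qquad\text{so that}\qquad \ep(\lambda W_j-1)=\psi_\lambda-3\lambda\xi_j.
\end{equation}
Omitting the superscript $e$, and using $(1-\lambda)(S_\lambda-3)=3\lambda-1$, we have
\begin{align}
&\bigl[3(1+\ep)+\mu(B+\ep R)\bigr]-\bigl[(1+\ep)S+\ep(\mu W_j-1)-\kappa_b\bigr]\notag\\
&\hspace{4cm}=\mu\,(B+\ep R-S+3+3\xi_j),\label{Ib}\\
&\bigl[nS+\textstyle\sum_j\ep(\mu W_j-1)-\kappa_m\bigr]-\bigl[n(3+\mu R)\bigr]\notag\\
&\hspace{4cm}=3\mu\,\bigl(\sigma-\textstyle\sum_j\xi_j-nR/3\bigr),\label{Im}\\
&\bigl[nS+\textstyle\sum_j\ep(\mu Y_j-1)-\kappa_z\bigr]-\bigl[3n\bigr]\notag\\
&\hspace{4cm}=\ep\mu\,\bigl(\textstyle\sum_jY_j-n(S+1)-\sigma\bigr),\label{Iz}\\
&\bigl[S_\lambda+\textstyle\sum_j\rho_j\ep(\lambda W_j-1)-\kappa_e\bigr]-\bigl[3+\lambda(S_\lambda-3-3\textstyle\sum_j\pi_jx_j)\bigr]\notag\\
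&\hspace{4cm}=3\lambda\,\bigl(\textstyle\sum_j\pi_jx_j-\sum_j\rho_j\xi_j-c\bigr).\label{Ie}
\end{align}
They will compare the two openings of a receiver, the master, the collector and an auditor, respectively. In these comparisons the payoff of a type is summed over his opponents with the weights of Figure 2, without normalization.

\subsection{Proof of Part (a)}

Fix a Bayesian equilibrium that sustains $K$. The givers, the collector, the master and the auditors then play $C$ at every history at which nobody has yet defected.

\medskip\noindent\textbf{Step 1: Types who wait.}
Consider a type at a history that he reaches with positive probability. Replacing a choice of $C$ by permanent defection saves him 1 now, and makes all his later payoffs nonnegative. An impatient type forgoes at most $3\cdot\frac{0.1}{0.9}<1$ by doing so. Hence impatient types always defect on the equilibrium path. A type who assigns probability at least $\frac45$ to the impatient opponent forgoes at most $\frac15\cdot\frac{3\mu}{1-\mu}<0.86$, so he plays $D$ as well.

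In particular the carriers open with $D$. Say that a continuation strategy \emph{waits} if it plays $D$ until the opponent has played $C$. Each of the types $g_j,z,b_j,m,e$ assigns probability at least $\frac45$ to the impatient opponent after the opponent opens with $D$. This follows from the choice of $\kappa_j$ and the lower bounds on $\kappa_z,\kappa_b,\kappa_m,\kappa_e$. Further defections by the opponent do not lower this probability. So all these types wait after the opponent opens with $D$.

\medskip\noindent\textbf{Step 2: The master's constraint.}
Let $W_j$ be the supremum of player 2's value against $g_j$ after the opening $(D,C)$, over strategies that wait. The stopping argument preserves waiting, so $W_j$ also bounds the $\nu$-value of these strategies. Define $\xi_j$ by (\ref{xi}). Since $0\le W_j\le\frac3{1-\mu}$, we have $|\xi_j|<2\ep$. Let $R\ge0$ be player 2's best-reply value against $z$ after the opening $(C,D)$.

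By Step 1, the master's equilibrium payoff is at most the first bracket of (\ref{Im}). He gets at least the second bracket if he opens with $D$, best replies to $z$ when player 1 opened with $C$, and always defects otherwise. Therefore
\begin{equation}
\label{master}
\textstyle\sum_j\xi_j\le\sigma-nR/3.
\end{equation}

\medskip\noindent\textbf{Step 3: What the collector can get from a receiver.}
Let $q_j$ be the probability that $b_j$ opens with $C$.

Suppose that $q_j<1$. After the opening $(C,D)$, let $A_j$ and $B_j$ be the values of $a_j$ and $b_j$ against each other, and let $Z_j$ be the value of $z$ against $b_j$. When $b_j$ opens with $D$ he gets 0 against $g_j$ and $o_1$, by Step 1. So his equilibrium payoff is at most the first bracket of (\ref{Ib}), with $B=B_j$.

He could instead open with $C$, cooperate forever if player 1 opened with $C$, and use a strategy that waits otherwise. This yields $S$ against $a_j$ and $z$. It yields $-1$ against $o_1$, because the play is then the same as at the state $(o_1,m)$. So he can come arbitrarily close to the second bracket of (\ref{Ib}). It follows that $B_j\ge S-3-3\xi_j-\ep R$, and (\ref{feas}) gives
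\begin{equation}
\label{giver}
A_j\le S+1+\xi_j+\ep R/3.
\end{equation}
Equality requires that $b_j$ play $C$ against $a_j$ in every round.

After the opening $(C,D)$ the giver $a_j$ faces $b_j$ or $o_2$. By imitating $z$ he gets $Z_j$ against the former and 0 against the latter. His own strategy gets at most 0 against $o_2$, and strictly less if it plays $C$ in round 0 with positive probability. Hence $Z_j\le A_j$, and equality requires that $a_j$ play $D$ in round 0.

Now suppose that $q_j>0$. After the opening $(C,C)$ the receiver faces $a_j$ or $z$, and cooperating forever has value $S$ against both. No strategy has a value above $S$ against $a_j$. Indeed, the auditor of the $j$-th test in (T1) knows at this history that he faces $a_j$, and he finds full cooperation optimal. So the receiver's value against $z$ is at least $S$, and the collector's value against the receiver is at most $S$.

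Let $Y_j$ be the collector's value against $b_j$ at round 0, averaged over the receiver's opening. Since $1+\xi_j>0$, the two cases together give
\begin{equation}
\label{Y}
Y_j\le S+1+\xi_j+\ep R/3,\quad\text{with strict inequality if }q_j>0.
\end{equation}

\medskip\noindent\textbf{Step 4: All the bounds are tight.}
The collector's equilibrium payoff is the first bracket of (\ref{Iz}) plus $3\ep\sum_jq_j$. Permanent defection gives him at least $3n+3\ep\sum_jq_j$. Using (\ref{Iz}), then (\ref{Y}), then (\ref{master}), we obtain
\[
\sigma\le\sum_jY_j-n(S+1)\le\sum_j\xi_j+\frac{n\ep R}3\le\sigma-\frac{n(1-\ep)R}3.
\]
Hence $R=0$ and equality holds throughout. Thus $\sum_j\xi_j=\sigma$, and for every $j$ we have $q_j=0$ and $Z_j=A_j=S+1+\xi_j$. At $\omega_j$ the receiver plays $C$ in every round, and the giver plays $D$ in round 0.

\medskip\noindent\textbf{Step 5: The giver does not randomize.}
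At both states $(a_j,b_j)$ and $(z,b_j)$, the opening is $(C,D)$ and round 0 is $(D,C)$. From then on $a_j$ knows that he faces $b_j$, so he plays a best reply to $b_j$. Since $Z_j=A_j$, so does $z$.

Let $H$ be a history at the start of a round $t\ge1$ that has positive probability at $\omega_j$. Write the best-reply value against $b_j$ at $H$ as $S+\tau(H)$. This is the giver's value at $H$. Because the receiver always cooperates, $\tau(H)$ is the expected discounted number of the giver's remaining defections, and so $\tau(H)\ge0$. If $H$ has positive probability at $(z,b_j)$, the collector's value against $b_j$ at $H$ is also $S+\tau(H)$. By (\ref{feas}), the receiver's value at $H$ is at most $S-3\tau(H)$ against each type that he considers possible. He can guarantee 0, so
\[
\tau(H)\le S/3<1.62<1/\mu.
\]
Suppose that the giver plays both actions with positive probability at $H$, leading to the histories $H_C$ and $H_D$. He is then indifferent, so $\mu\tau(H_C)=1+\mu\tau(H_D)\ge1$. This contradicts the bound above, applied to $H_C$.

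The play at $\omega_j$ is therefore deterministic. Let $d^j_t=1$ if the giver defects in round $t$, and $d^j_t=0$ otherwise. Put
\[
\tau^j_t:=\sum_{s\ge0}d^j_{t+s}\mu^s,\qquad x_j(\lambda):=\sum_{t\ge1}d^j_t\lambda^t.
\]
Since $d^j_0=1$, we have $A_j=S+1+x_j(\mu)$. Hence $\xi_j=x_j(\mu)$.

\medskip\noindent\textbf{Step 6: Defections are sparse.}
In round $t\ge0$ of this play, the receiver's odds of $z$ against $a_j$ equal some $p\le\ep$, because the giver does not randomize. The receiver weakly prefers $C$ to permanent defection, so
\[
1+p\le\mu\Bigl(S-3\tau^j_{t+1}+\frac{3p}{1-\mu}\Bigr).
\]
Hence $3\tau^j_{t+1}\le S-\frac1\mu+\frac{3\ep}{1-\mu}<3.15$. That is, $\tau^j_t<1.05$ for all $t\ge1$.

\medskip\noindent\textbf{Step 7: The tests hold.}
By Steps 1 and 2, an auditor's equilibrium payoff is at most the first bracket of (\ref{Ie}). Suppose that he opens with $D$, cooperates forever if player 1 opened with $C$, and always defects otherwise. Against $a_j$ he reproduces the play at $\omega_j$. So he gets at least the second bracket of (\ref{Ie}), with $x_j=x_j(\lambda)$. Since $\xi_j=x_j(\mu)$, inequality (\ref{test}) holds for every test.

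\medskip\noindent\textbf{Step 8: The plays encode sets.}
The tests (T2) and the equation $\sum_{j\le n}x_j(\mu)=k[\N]_\mu$ give $x_j(\mu)+x_{k+j}(\mu)=[\N]_\mu$ for every $j\le k$. Let $d^*$ be the indicator sequence of $100\N$, and define its tails $\tau^*_t<1.05$ as in Step 5. We claim that $d^j_t+d^{k+j}_t=d^*_t$ for all $t\ge1$.

Otherwise, let $t\ge1$ be the first index at which this fails. Then $\tau^j_t+\tau^{k+j}_t=\tau^*_t$, and there are three cases.
\begin{itemize}
\item If $d^j_t+d^{k+j}_t=2$, the left side is at least $2>\tau^*_t$.
\item If $d^j_t+d^{k+j}_t=1$ and $d^*_t=0$, the left side is at least 1, while $\tau^*_t<1.05\mu<1$.
\item If $d^j_t+d^{k+j}_t=0$ and $d^*_t=1$, then $1\le\tau^*_t<1.05$. The left side is at least $2\mu>1.17$ if $d^j_{t+1}=d^{k+j}_{t+1}=1$, and at most $1.05(\mu+\mu^2)<0.98$ otherwise.
\end{itemize}
Each case is impossible, which proves the claim.

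So the sets $X_j=\{s\in\N:d^j_{100s}=1\}$ satisfy $x_j(\lambda)=[X_j]_\lambda$, and $X_{k+j}$ is the complement of $X_j$. By the tests (T3), they solve the system. \qed

\subsection{Proof of Part (b)}
\label{app suff}

Let $X_1,\dots,X_k$ be a solution, and let $X_{k+j}$ be the complement of $X_j$. The numbers $x_j(\lambda):=[X_j]_\lambda$ satisfy all the tests, and $\sum_{j\le n}x_j(\mu)=\sigma$. Put $W_j:=\frac52-3x_j(\mu)/\ep$. Then $2.4<W_j\le2.5$ and $\xi_j=x_j(\mu)$.

Let $P_j$ be the continuation play in which player 2 always cooperates, and player 1 defects exactly in round 0 and in the rounds of $100X_j$. From any round on, the discounted number of defections in $P_j$ is less than $1.01$, under both $\mu$ and $\nu$.

For $v\in[0,S]$ define the \emph{equalizer} $E(v)$ as follows. It plays $C$ with probability $p=\min\{1,v/3\}$. It then continues with $E(v')$, where $v'=(v-3p+c)/\mu$ and $c\in\{0,1\}$ indicates whether the opponent has just played $C$. We have $v'\in[0,S]$, because $1/\mu\le S$ and $(S-2)/\mu=S$. Since $v=(3p-c)+\mu v'$, every strategy has value exactly $v$ against $E(v)$.

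\medskip\noindent\textbf{The strategies.}
The impatient types always defect. The carriers and the receivers open with $D$, and the types $a_j,z,m,e,h$ open with $C$. After the opening $(D,D)$ everybody defects forever. After $(C,C)$, the types who open with $C$ cooperate until somebody defects, and then defect forever.

After the opening $(C,D)$:
\begin{itemize}
\item The types $a_j$ and $b_j$ follow $P_j$, and defect forever once the play has left $P_j$. There is one exception. If rounds 0 and 1 were both $(D,C)$, then $b_j$ continues with $E(v_j)$, where $v_j$ is defined by $3+3\mu+\mu^2v_j=S+1+x_j(\mu)$. Explicitly, $v_j=S-1/\mu+x_j(\mu)/\mu^2\in[0,S]$.
\item The collector defects in rounds 0 and 1. If player 2 cooperated in both, the collector continues with $E((1+\mu)/\mu^2)$, where $(1+\mu)/\mu^2<4.61<S$. Otherwise he defects forever.
\end{itemize}

After the opening $(D,C)$:
\begin{itemize}
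\item The master and the auditors defect forever.
\item The carrier $g_j$ cooperates with probability $W_j/3$ in round 0 and defects in round 1. The helper defects in round 0, and in round 1 he copies player 1's action from round 0. If these rounds were $(C,D),(D,C)$, the carrier continues with $E(1/\mu)$ and the helper with $E(0)$. Otherwise each of them defects forever.
\end{itemize}
This profile sustains $K$. As in Step 1, permanent defection is optimal for the impatient types. We check the other types, first after the opening and then at the opening.

\medskip\noindent\textbf{After the opening.}
After $(D,D)$ defection is optimal. After $(C,C)$ cooperation is optimal, because $S_\lambda>3$ for $\lambda\in\{\nu,\mu\}$.

Consider the opening $(C,D)$.
\begin{itemize}
\item Against $b_j$, following $P_j$ has value at least $S$ in every round. Leaving $P_j$ has value at most 3, except in round 1, where it has the same value as following $P_j$. So the best-reply value is $S+1+x_j(\mu)$. Both $a_j$ and $z$ attain it, and both get the maximal value 0 against $o_2$.
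\item Against $a_j$, a player with discount factor $\lambda\in\{\nu,\mu\}$ who leaves $P_j$ saves 1 and forgoes at least $\lambda(S_\lambda-3.03)>1$. So following $P_j$ is optimal, and its $\lambda$-value is $S_\lambda-3-3x_j(\lambda)$.
\item Against $z$, cooperating in rounds 0 and 1 has value $-1-\mu+(1+\mu)=0$, and no strategy does better. So the best-reply value is $R=0$, and $b_j$ best replies to $a_j$ and to $z$ simultaneously.
\end{itemize}

Consider the opening $(D,C)$.
\begin{itemize}
\item Against $g_j$, player 2 gets at most $W_j$ in expectation in round 0, and a value of at most 0 from round 1 on. So the best-reply value is $W_j$, and by the stopping argument this also bounds the $\nu$-value. The master, the auditors and the helper attain it, and they get 0 against $o_1$.
\item By the choice of $\eta_j$, the carrier assigns probability $\frac1{3\mu}$ to the helper, and the rest to types who defect forever. If he cooperates in round 0, his best value is $-1+3\mu$ against the helper and $-1$ against the others, which averages to 0. If he defects in round 0, his best value is 0. His strategy attains these values.
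\end{itemize}

\medskip\noindent\textbf{At the opening.}
Substitute $B=S-3-3x_j(\mu)$, $R=0$, $Y_j=S+1+x_j(\mu)$ and $x_j=x_j(\lambda)$ in (\ref{Ib})--(\ref{Ie}). By the values just computed, in each identity the first bracket is the payoff of the type concerned. The second bracket bounds from above his payoff from the other opening. The right sides of (\ref{Ib}), (\ref{Im}) and (\ref{Iz}) are 0. The right side of (\ref{Ie}) is nonnegative because the tests hold. So the receivers, the master, the collector and the auditors open optimally.

A giver $a_j$ who opens with $C$ rather than $D$ gains more than $\mu S-1>1$ against $b_j$. He also gains against every auditor, and his weighted loss against $o_2$ is only $\ep$. The helper gets $\sum_j\eta_j(\mu W_j-1.1)>0$ from opening with $C$, and 0 from opening with $D$. A carrier who opens with $C$ pays 1 and later gains at most $\frac15\cdot\frac{3\mu}{1-\mu}<1$.

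The profile is therefore a Bayesian equilibrium. \qed

\begin{thebibliography}{99}

\bibitem{BNS} Boerlijst, M.C., Nowak, M.A. and Sigmund, K. (1997). Equal pay for all prisoners. \emph{American Mathematical Monthly} 104.

\bibitem{Br} Brice, L. (2026). Equilibria in multiplayer graph games: an algorithmic study. arXiv:2605.19954.

\bibitem{CT} Chassang, S. and Takahashi, S. (2011). Robustness to incomplete information in repeated games. \emph{Theoretical Economics} 6, 49--93.

\bibitem{DS} Dargaj, J. and Simonsen, J.G. (2020). A complete characterization of infinitely repeated two-player games having computable strategies with no computable best response under limit-of-means payoff. arXiv:2005.13921.

\bibitem{ER} Elgot, C.C. and Rabin, M.O. (1966). Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. \emph{Journal of Symbolic Logic} 31.

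\bibitem{EV} Ely, J.C. and V\"alim\"aki, J. (2002). A robust folk theorem for the prisoner's dilemma. \emph{Journal of Economic Theory} 102.

\bibitem{Gr} Grim, P. (1997). The undecidability of the spatialized prisoner's dilemma. \emph{Theory and Decision} 42, 53--80.

\bibitem{Ha} Hanf, W. (1974). Nonrecursive tilings of the plane. I. \emph{Journal of Symbolic Logic} 39.

\bibitem{HZ} Harrington, J.E. and Zhao, W. (2012). Signaling and tacit collusion in an infinitely repeated Prisoners' Dilemma. \emph{Mathematical Social Sciences} 64.

\bibitem{JO} Je\.z, A. and Okhotin, A. (2014). Computational completeness of equations over sets of natural numbers. \emph{Information and Computation} 237.

\bibitem{Kn} Knoblauch, V. (1994). Computable strategies for repeated prisoner's dilemma. \emph{Games and Economic Behavior} 7.

\bibitem{MOS} Mailath, G.J., Obara, I. and Sekiguchi, T. (2002). The maximum efficient equilibrium payoff in the repeated prisoners' dilemma. \emph{Games and Economic Behavior} 40.

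\bibitem{MS} Maor, C. and Solan, E. (2015). Cooperation under incomplete information on the discount factors. \emph{International Journal of Game Theory} 44, 321--346. arXiv:1411.1368.

\bibitem{NZ} Nachbar, J.H. and Zame, W.R. (1996). Non-computable strategies and discounted repeated games. \emph{Economic Theory} 8.

\bibitem{PT} Parilina, E.M. and Tampieri, A. (2018). A prisoners' dilemma with incomplete information on the discount factors. DISEI Working Paper 21/2018, University of Florence.

\bibitem{Pi} Piccione, M. (2002). The repeated prisoner's dilemma with imperfect private monitoring. \emph{Journal of Economic Theory} 102.

\bibitem{Ro} Rogers, H. (1967). \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill.

\bibitem{Ta} Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

\bibitem{UW} Ummels, M. and Wojtczak, D. (2011). The complexity of Nash equilibria in limit-average games. arXiv:1109.6220.

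\end{thebibliography}

\end{document}
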